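# Monotonic Transmission Reconstruction Below the Optimum Curvature

Claude

*Autonomous unpublished manuscript*

Abstract— **Erdoğan and Fessler found the smallest curvature with which a parabola majorizes a term of the transmission negative log-likelihood. Their algorithm solves a sequence of nonnegatively constrained penalized weighted least-squares (PWLS) problems. We show that it can need exponentially more solves than necessary. We average each PWLS solution with the current image and determine exactly which ray-wise weights guarantee monotonicity for all system matrices and convex penalties, with or without background counts. Let $L$ bound the line integrals of a minimizer. Without background counts, closed-form weights multiply the objective gap by at most $L/(L+2)$ per exact solve, from any starting image. Relative accuracy $\epsilon$ therefore takes $O(L\log(1/\epsilon))$ solves, whereas the optimum curvature can take $\Omega(e^LL^{-2}\log(1/\epsilon))$. We prove that the new order is optimal among all deterministic methods that access the system matrix only through PWLS solves, for $L\ge100$, $\epsilon\le10^{-3}$ and unrestricted problem size. With background counts we obtain a stationarity bound and, under a Hessian condition, a local linear rate.**

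Keywords— **Transmission tomography, Optimization transfer, Paraboloidal surrogates, Oracle complexity**

## I. Introduction

Penalized-likelihood reconstruction of an attenuation map requires minimizing a large objective function that contains one exponential per ray. Background events make this function nonconvex. Weighted least-squares problems are easier and have well-developed solvers, so a natural strategy is to replace the likelihood by a sequence of quadratics. This paper asks how the quadratics should be chosen and how many are needed.

Erdoğan and Fessler [1] placed a tangent parabola above each term of the negative log-likelihood. Their main theorem identifies the smallest nonnegative curvature that keeps the parabola above that term for all nonnegative line integrals. The resulting algorithm is monotonic even in the nonconvex case. Sharp majorizers were later studied for general functions on the line by de Leeuw and Lange [2], and on intervals by Streeter and Dillon [3]. Jacobson and Fessler [4] analyzed surrogates with iteration-dependent domains. Adly *et al.* [5] recently proved convergence for Bregman surrogates in Poisson imaging.

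The optimum curvature has a cost, however. Its parabola must remain valid even if the whole object disappears in one step. For a ray with line integral $l$ and no background, it exceeds the true second derivative by the factor $2(e^l-1-l)/l^2$. We show that no ray-wise rule that takes full steps and is always monotonic can reduce this factor by more than half.

In this paper we keep the form of the subproblem and move only part of the way to its solution. The nonnegativity constraint then limits how far any line integral can fall, so much smaller weights become safe. We characterize all such weights, including in the nonconvex case. Without background counts, the number of solves becomes linear in the attenuation instead of exponential. Our main result is a matching lower bound for deterministic methods built from PWLS solves, at large attenuation and with no limit on problem size. It holds whatever weights, memory or extrapolation a method uses.

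Several ingredients are known. Safe over-relaxation of a quadratic surrogate by a factor up to two is standard; see, for example, [6]. Our averaging step has the form of the contracting-domain Newton method of Doikov and Nesterov [7], who treat convex objectives on bounded domains. For convex exponential losses, trust-region Newton methods have iteration counts linear in a diameter of the problem [8], [9], and [9] also gives an affine-invariant variant. Doikov [10] obtains such rates with gradient regularization in a Euclidean norm. Our upper bound follows this line of work. It needs no trust region and no bound on the domain, the level set or the iterates. It has an explicit constant, and its descent inequality also holds for the nonconvex likelihood.

The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [11]. Related bounds are known for ball oracles [12], [13], which minimize an unknown objective locally, and for linear optimization oracles [14]. In our setting the likelihood is known, and each query solves a constrained quadratic problem globally in a metric chosen by the algorithm. We know of no published lower bound for this setting.

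Section II states the problem, Section III develops the algorithm, and Section IV compares worst-case iteration counts. The proofs are in the two appendices.

## II. The Problem

The measurements are modeled as
$$y_i\sim\text{Poisson}\{b_ie^{-[A\mu]_i}+r_i\},\qquad i=1,\dots,N. \tag{1}$$
Here $\mu\in\mathbb R^p$ is the attenuation map, $A$ is a system matrix with nonnegative entries, $b_i>0$ is the blank scan factor, and $r_i\ge0$ is the mean background. We minimize
$$\Phi(\mu)=\sum_{i=1}^Nh_i([A\mu]_i)+R(\mu),\qquad h_i(l)=b_ie^{-l}+r_i-y_i\log(b_ie^{-l}+r_i) \tag{2}$$
over $\mu\ge0$. The penalty $R:\mathbb R^p\to[0,\infty)$ is any convex function and includes the regularization parameter. Each $h_i$ is bounded below, so $\Phi^*=\inf_{\mu\ge0}\Phi(\mu)$ is finite. An image is *stationary* if all feasible directional derivatives of $\Phi$ there are nonnegative. We write $Az\le L$ when every line integral of $z$ is at most $L$.

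The error of the tangent line to $h_i$ at $l$ is
$$D_i(l';l)=h_i(l')-h_i(l)-\dot h_i(l)(l'-l).$$
For $0<t\le1$, define
$$c_i^t(l)=\begin{cases}\left[\dfrac{2D_i((1-t)l;\,l)}{(tl)^2}\right]_+,&l>0,\\[2mm] [\ddot h_i(0)]_+,&l=0.\end{cases} \tag{3}$$
The *optimum curvature* is $c_i^1$. We use the following result [1, Theorem 1 and Corollary 2]: for all $b_i>0$, $y_i\ge0$, $r_i\ge0$ and $l\ge0$,
$$c_i^1(l)=\min\left\{c\ge0:\ D_i(l';l)\le\tfrac12c\,(l'-l)^2\ \text{ for all }l'\ge0\right\}. \tag{4}$$

Two functions recur throughout:
$$\psi(s)=e^s-1-s,\qquad \kappa(s)=\frac{2\psi(s)}{s^2}=2\int_0^1(1-x)e^{sx}\,dx. \tag{5}$$
The function $\kappa$ is positive and increasing, with $\kappa(0)=1$. For large $L$, $\kappa(L)\sim2e^L/L^2$ and $\kappa(-L)\sim2/L$.

## III. Averaged Paraboloidal Surrogates Algorithms

Let $\mu^n\ge0$ be the current image. Put $l_i^n=[A\mu^n]_i$ and $u_i^n=b_ie^{-l_i^n}$. For weights $w_i\ge0$, form the PWLS function
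$$P_n(v)=\sum_i\left[h_i(l_i^n)+\dot h_i(l_i^n)\delta_i+\tfrac12w_i\delta_i^2\right]+R(v),\qquad\delta_i=[Av]_i-l_i^n. \tag{6}$$
Note that $P_n(\mu^n)=\Phi(\mu^n)$. We find an image $v^n\ge0$ that decreases or minimizes $P_n$, and set
$$\mu^{n+1}=(1-t)\mu^n+tv^n. \tag{7}$$
The algorithm of [1] is the case $t=1$, $w_i=c_i^1(l_i^n)$.

### A. Smallest Monotonic Weights

Since $A$ and $v^n$ are nonnegative, (7) gives $l_i^{n+1}\ge(1-t)l_i^n$. Majorization is therefore needed only on this shorter half-line.

A *ray-wise rule* is a function that assigns $w_i$ from $(b_i,y_i,r_i,l_i^n)$. Theorem 1 in Appendix A characterizes the rules that are monotonic for all data, system matrices, convex penalties and current images. If $v^n$ may be any image with $P_n(v^n)\le P_n(\mu^n)$, the necessary and sufficient condition is
$$w_i\ge t\,c_i^t(l_i^n). \tag{8}$$
If $v^n$ is an exact minimizer, it is
$$w_i\ge\tfrac12\,t\,c_i^t(l_i^n). \tag{9}$$
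Both statements allow background counts. The optimum curvature is the case $t=1$ of (8).

### B. Choice of the Averaging Factor

Fix $L>0$, and choose $t$ and positive weights such that
$$0<t\le\kappa(-L),\qquad t\,c_i^t(l_i^n)\le w_i\le t\,u_i^n\,\kappa(tl_i^n). \tag{10}$$
Lemmas 1 and 2 show that $t=2/(L+2)$ and the upper endpoint for $w_i$ are always admissible.

To explain this choice, linearize the concave logarithmic term of each $h_i$, as in EM-type methods [15]. This gives the convex majorant
$$\bar\Phi_n(z)=\sum_i\left[h_i(l_i^n)+\dot h_i(l_i^n)\delta_i+u_i^n\psi(-\delta_i)\right]+R(z),\qquad\delta_i=[Az]_i-l_i^n.$$
It equals $\Phi$ when $r=0$. We show in Appendix A that (10) implies
$$\Phi((1-t)\mu^n+tv)\le(1-t)\Phi(\mu^n)+tP_n(v)\quad\text{for all }v\ge0, \tag{11}$$
$$P_n(z)\le\bar\Phi_n(z)\quad\text{for all }z\ge0\text{ with }Az\le L. \tag{12}$$
The same paraboloid thus serves as an upper bound after averaging and as a lower bound before it. Table I gives the algorithm.

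**TABLE I.** The averaged algorithm with closed-form weights.

| Step | Operation |
|---|---|
| Initialize | Choose $\mu^0\ge0$ and $L>0$. Set $t=\kappa(-L)$. |
| 1 | For each ray, compute $\dot h_i(l_i^n)$ and $w_i=t\,b_ie^{-l_i^n}\kappa(tl_i^n)$. |
| 2 | Decrease or minimize $P_n$ over $v\ge0$ to obtain $v^n$. |
| 3 | Set $\mu^{n+1}=(1-t)\mu^n+tv^n$ and return to Step 1. |

Step 2 can use the same inner solver as [1]. No line search is needed, and a wrong value of $L$ does not affect monotonicity.

### C. Convergence and Convergence Rate

Suppose that (10) holds and that the inner solver achieves a fraction $\eta\in(0,1]$ of the possible decrease:
$$\Phi(\mu^n)-P_n(v^n)\ge\eta\left[\Phi(\mu^n)-\inf_{v\ge0}P_n(v)\right]. \tag{13}$$
Exact minimization corresponds to $\eta=1$. The following statements are proved in Theorem 2.

If $r=0$ and some minimizer $\hat\mu$ has $A\hat\mu\le L$, then for every starting image
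$$\Phi(\mu^n)-\Phi^*\le(1-\eta t)^n\,[\Phi(\mu^0)-\Phi^*]. \tag{14}$$
For $\eta=1$ and $t=\kappa(-L)$, the factor is at most $L/(L+2)$. It has no other dependence on the counts, the system matrix or the penalty.

For arbitrary $r\ge0$, every limit point of the iterates is stationary. To measure progress, put
$$G_n=\sup\{\Phi(\mu^n)-\bar\Phi_n(z):\ z\ge0,\ Az\le L\}.$$
The function $\bar\Phi_n$ is convex and tangent to $\Phi$ at $\mu^n$. Hence, if all $l_i^n<L$, then $G_n\ge0$, with equality exactly when $\mu^n$ is stationary. We have
$$\frac1n\sum_{k<n}G_k\le\frac{\Phi(\mu^0)-\Phi^*}{\eta tn}. \tag{15}$$

Finally, suppose that $\mu^n\to\hat\mu$ with $\hat l=A\hat\mu\le L$, and that for some $\sigma_0\in(0,1]$
$$\sum_i\ddot h_i(\hat l_i)x_i^2\ge\sigma_0\sum_ib_ie^{-\hat l_i}x_i^2\quad\text{for all }x\text{ in the range of }A. \tag{16}$$
This condition allows individual terms to be concave. Then, for each $\sigma\in(0,\sigma_0)$ and all large $n$,
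$$\Phi(\mu^{n+1})-\Phi(\hat\mu)\le(1-\eta\sigma t)\,[\Phi(\mu^n)-\Phi(\hat\mu)]. \tag{17}$$

## IV. Results

We now compare (14) with what other algorithms can achieve. The comparisons count exact PWLS solves, and the proofs are in Appendix B.

First consider algorithms without averaging. Take one pixel and one ray, with
$$A=1,\quad b=e^L,\quad y=1,\quad r=0,\quad R=0,\quad\mu^0=L-1. \tag{18}$$
The minimizer is $\hat\mu=L$. Theorem 3 shows that, for $L\ge3$, every ray-wise rule that is always monotonic with $t=1$ satisfies
$$\Phi(\mu^n)-\Phi^*\ge\frac23\left(1-\frac2{\kappa(L-1)}\right)^{2n}[\Phi(\mu^0)-\Phi^*]. \tag{19}$$
All these rules, including the optimum curvature, therefore need $\Omega(e^LL^{-2}\log(1/\epsilon))$ solves to reach a relative gap $\epsilon\le1/2$.

Table II evaluates the rate formulas at moderate attenuation. The first row uses the asymptotic factor $(1-1/\kappa(L))^2$ of the optimum curvature on (18). The second uses (14), which covers every problem with $r=0$ and $A\hat\mu\le L$. The guarantee shows no advantage at $L=2$, but a large one at $L=8$.

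**TABLE II.** Solves per thousandfold reduction of the objective gap.

| $L$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Optimum curvature on (18), asymptotic | 6 | 20 | 74 | 319 | 1519 |
| Algorithm of Table I, guaranteed | 9 | 15 | 22 | 28 | 35 |

Next consider general algorithms. A *PWLS method* is a deterministic algorithm that knows the dimensions, $b$, $y$, $r$, $R$, $L$, $\mu^0$ and $A\mu^0$, and otherwise learns about $A$ only through queries. In a query it chooses any positive weights $w$ and any target $q\in\mathbb R^N$. It receives some
$$v\in\arg\min_{v\ge0}\ \tfrac12\sum_iw_i([Av]_i-q_i)^2+R(v), \tag{20}$$
together with $Av$. It has no control over ties. After $T$ queries it outputs any image $\mu\ge0$.

Minimizing (6) is the query with $q_i=l_i^n-\dot h_i(l_i^n)/w_i$. The model also allows Newton weights, precomputed weights, momentum, and searches over the span of earlier images. Monotonicity is not required.

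Theorem 4 shows that, for $L\ge100$ and any PWLS method, there is a problem with $r=0$, $R=0$ and $A\hat\mu\le L$ on which
$$\Phi(\mu)-\Phi^*\ge\frac1{128}\,e^{-280\,T/L}\,[\Phi(\mu^0)-\Phi^*]>0. \tag{21}$$
Let $T^*(L,\epsilon)$ be the least number of queries that guarantees relative gap $\epsilon$ on all problems with $r=0$ that have a minimizer with $A\hat\mu\le L$. For $L\ge100$ and $\epsilon\le10^{-3}$, (14) and (21) give
$$\frac L{280}\log\frac1{128\epsilon}\ \le\ T^*(L,\epsilon)\ \le\ \left\lceil\frac{L+2}2\log\frac1\epsilon\right\rceil. \tag{22}$$
Thus $T^*=\Theta(L\log(1/\epsilon))$ in this range, and the monotonic algorithm of Table I attains this order.

## V. Conclusion

The optimum curvature is one endpoint of a family of sharp monotonicity conditions. Another member of the family keeps the PWLS form of the subproblem and remains monotonic with background counts. Without background, it reduces the worst-case number of solves from exponential to linear in the attenuation. In the range of (22), no deterministic PWLS method improves on it by more than a constant factor.

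These results count solves, and we report no timing experiments. The cost of the inner iterations depends on the weights. The lower bound uses artificial matrices with a number of rays exponential in $L+T$, and its constants are not optimized. It does not exclude faster methods for a particular scanner geometry, or methods with other access to $A$. With background counts, we do not claim convergence to a global minimizer.

## VI. Appendix A

This appendix proves the statements of Section III. We omit the indices $i$ and $n$ where possible, and write $u=be^{-l}$.

*Lemma 1:* Let $l\ge0$ and $0<t\le1$. Then:

- (P1) $D(l';l)\le\frac12c^t(l)(l'-l)^2$ for all $l'\ge(1-t)l$.
- (P2) $D(l';l)\le u\psi(l-l')$ for all $l'$, and $c^t(l)\le u\kappa(tl)$. Both are equalities if $r=0$.

*Proof:* The function $s\mapsto h(s+(1-t)l)$ has the form (2), with $b$ replaced by $be^{-(1-t)l}$. Applying (4) to it at $s=tl$ gives (P1).

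The term $be^{-l}$ of $h$ contributes $u\psi(l-l')$ to $D$. The term $-y\log(be^{-l}+r)$ is concave, and is affine if $r=0$. This gives the first part of (P2). The second part follows from (3), using $\ddot h(0)\le b$ when $l=0$, with equality if $r=0$. ■

*Lemma 2:* For $L>0$ we have $2/(L+2)\le\kappa(-L)<1$. If $0<t\le\kappa(-L)$, then
$$t\,\kappa(tl)\le\kappa(l-L)\quad\text{for all }l\ge0. \tag{23}$$

*Proof:* The lower bound on $\kappa(-L)$ is equivalent to $(L+2)e^{-L}+L-2\ge0$. This expression vanishes at $0$ and has derivative $1-(L+1)e^{-L}\ge0$. The upper bound follows from (5).

The left side of (23) increases with $t$, so take $t=\kappa(-L)$. Define
$$k(x)=(1-x)e^{-Lx}-[1-x/t]_+,\qquad 0\le x\le1.$$
By (5),
$$\kappa(l-L)-t\kappa(tl)=2\int_0^1k(x)e^{lx}dx,\qquad\int_0^1k(x)\,dx=0.$$
The function $k$ vanishes at $0$, is convex on $[0,t]$, and is nonnegative on $[t,1]$. Hence there is an $x_0$ with $k\le0$ on $[0,x_0]$ and $k\ge0$ on $[x_0,1]$. Therefore
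$$\int_0^1k(x)e^{lx}dx=\int_0^1k(x)\,(e^{lx}-e^{lx_0})\,dx\ge0.\qquad■$$

*Theorem 1:* Fix $t\in(0,1]$ and a ray-wise rule. Consider the requirement that (7) give $\Phi(\mu^{n+1})\le\Phi(\mu^n)$ for every problem (2) and every $\mu^n\ge0$.

- (a) It holds for every $v^n\ge0$ with $P_n(v^n)\le P_n(\mu^n)$ if and only if the rule always satisfies (8).
- (b) It holds for every minimizer $v^n$ of $P_n$ over $v\ge0$ if and only if the rule always satisfies (9).

*Proof:* Let $v\ge0$ and $\delta=A(v-\mu)$. Since $l_i+t\delta_i\ge(1-t)l_i$, property (P1) and convexity of $R$ give
$$\Phi((1-t)\mu+tv)\le(1-t)\Phi(\mu)+tP(v)+\frac t2\sum_i(tc_i^t-w_i)\delta_i^2. \tag{24}$$
Under (8), this proves (11) and sufficiency in (a).

For $0<s<1$, convexity of $R$ also gives
$$P(v+s(\mu-v))\le(1-s)P(v)+sP(\mu)-\tfrac12s(1-s)\sum_iw_i\delta_i^2.$$
If $v$ minimizes $P$, subtract $P(v)$, divide by $s$ and let $s\to0$. This yields $P(v)\le\Phi(\mu)-\frac12\sum_iw_i\delta_i^2$. Substitution in (24) proves sufficiency in (b).

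For necessity, put $\omega=1$ in (a) and $\omega=1/2$ in (b). Suppose that $w<\omega tc^t(l)$ at some $(b,y,r,l)$. Then $c^t(l)>0$. Take $\delta=-l$ if $l>0$, and a sufficiently small $\delta\in(0,1)$ if $l=0$. By (3),
$$D(l+t\delta;l)>\frac{tw\delta^2}{2\omega}.$$
Consider one pixel and one ray, with $A=1$, $\mu=l$ and $v=l+\delta$. Set
$$\lambda=-\dot h(l)-\frac{w\delta}{2\omega},\qquad R(x)=[\lambda x+|\lambda|(l+1)]_+.$$
This penalty is convex and has slope $\lambda$ on $[0,l+1]$. If $\omega=1$, then $P(v)=P(\mu)$. If $\omega=1/2$, then $\dot P(v)=0$, so $v$ minimizes $P$. In both cases
$$\Phi(l+t\delta)-\Phi(l)=D(l+t\delta;l)-\frac{tw\delta^2}{2\omega}>0.\qquad■$$

*Theorem 2:* Let $\mu^0\ge0$, and let the iterates (7) satisfy (10), with positive weights, and (13).

- (a) $\Phi(\mu^n)$ is nonincreasing, (15) holds, and every limit point is stationary.
- (b) If $r=0$ and some minimizer satisfies $A\hat\mu\le L$, then (14) holds.
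- (c) If $\mu^n\to\hat\mu$, $A\hat\mu\le L$ and (16) holds, then (17) holds for each $\sigma\in(0,\sigma_0)$ and all large $n$.

*Proof:* Let $z\ge0$ with $Az\le L$, and put $\delta=A(z-\mu^n)$. Then $l_i-L\le-\delta_i$. By (10) and Lemma 2, $w_i\le u_i\kappa(l_i-L)\le u_i\kappa(-\delta_i)$. Hence
$$\tfrac12w_i\delta_i^2\le u_i\psi(-\delta_i), \tag{25}$$
which proves (12). Also, (11) and (13) give
$$\Phi(\mu^n)-\Phi(\mu^{n+1})\ge\eta t\left[\Phi(\mu^n)-\inf_{v\ge0}P_n(v)\right]\ge0. \tag{26}$$

(a) By (12), the bracket in (26) is at least $G_n$. Summing proves (15) and shows that the bracket tends to zero.

Let $\bar\mu$ be a limit point. Since $\kappa(s)\le e^s$ for $s\ge0$, we have $w_i\le b_i$. Choose a subsequence along which the images tend to $\bar\mu$ and the weights converge. Then $P_n$ converges pointwise to a function of the form (6), based at $\bar\mu$, which $\bar\mu$ minimizes. This function has the same directional derivatives as $\Phi$ at $\bar\mu$, so $\bar\mu$ is stationary.

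(b) Here $\bar\Phi_n=\Phi$ by (P2), so (12) gives $\inf P_n\le\Phi^*$. Now apply (26).

(c) Take $z=\hat\mu$, so that $\delta\to0$. Taylor expansion gives
$$\sum_iD_i(\hat l_i;l_i)=\tfrac12\sum_i\ddot h_i(\hat l_i)\delta_i^2+O(\|\delta\|^3),\qquad\sum_iu_i\psi(-\delta_i)=\tfrac12\sum_ib_ie^{-\hat l_i}\delta_i^2+O(\|\delta\|^3).$$
By (16), for large $n$ the first sum is at least $\sigma$ times the second. Using (25) and convexity of $R$,
$$\begin{aligned}P_n(\mu^n+\sigma(\hat\mu-\mu^n))-\Phi(\mu^n)&\le\sigma\Big[\sum_i\dot h_i(l_i)\delta_i+R(\hat\mu)-R(\mu^n)+\sigma\sum_iu_i\psi(-\delta_i)\Big]\\&\le\sigma\,[\Phi(\hat\mu)-\Phi(\mu^n)].\end{aligned}$$
Substitution in (26) gives (17). ■

## VII. Appendix B

This appendix proves the lower bounds. We begin with algorithms that take full steps.

*Theorem 3:* Let $L\ge3$ and $t=1$. On problem (18), every ray-wise rule satisfying (9), used with exact minimization, obeys (19).

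*Proof:* Put $d_n=L-\mu^n$, so that $d_0=1$ and $\Phi(\mu^n)-\Phi^*=\psi(d_n)$. If $0<d_n\le1$, then (9) and (P2) give $w\ge\frac12e^{d_n}\kappa(L-1)$. Therefore
$$0<d_n-d_{n+1}=\frac{e^{d_n}-1}{w}\le\frac{2d_n}{\kappa(L-1)}.$$
Since $\kappa(L-1)\ge\kappa(2)>2$, induction gives $(1-2/\kappa(L-1))^n\le d_n\le1$. Finally, $\psi(d_n)/\psi(1)\ge d_n^2/(2e-4)\ge\frac23d_n^2$. ■

For the optimum curvature, $w=e^{d_n}\kappa(L-d_n)$. The same recursion then gives $d_{n+1}/d_n\to1-1/\kappa(L)$, as used in Table II.

For general methods, we construct $A$ one column per query. Each reply uses only the columns already defined. Later columns must be no more attractive to that query, although the last one has a better likelihood. The next lemma lets us leave one ray undecided in each group of 46, whatever the query is.

*Lemma 3:* Let $w_i>0$ and $q_i\in\mathbb R$ be given for 46 indices. There are an index $s$, called the survivor, and numbers $x_s=0$ and $x_i\in\{2,4\}$ for $i\ne s$, with the following property. For all $\alpha\in\mathbb R$ and $\theta\ge0$, the numbers $\gamma_i=w_i(\alpha+\theta x_i-q_i)$ satisfy
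$$5|\gamma_s|\le\sum_{i\ne s}|\gamma_i|.$$

*Proof:* Let $H$ consist of 30 indices with the largest weights, and let $W=\min_{i\in H}w_i$. Split $H$ into sets $H_-$ and $H_+$ of size 15, and choose $\bar q$, so that $q_i\le\bar q$ on $H_-$ and $q_i\ge\bar q$ on $H_+$. Among the other 16 indices, let $s$ minimize $w_i|q_i-\bar q|$, and let $I$ be the remaining 15. Put $x_i=4$ on $H_-$ and $x_i=2$ on $H_+\cup I$.

Write $\xi=\alpha+2\theta-\bar q$. Let $\Sigma_H$ and $\Sigma_I$ be the sums of $|\gamma_i|$ over $H$ and $I$. We have $\gamma_i/w_i\ge\xi+2\theta$ on $H_-$ and $\gamma_i/w_i\le\xi$ on $H_+$. Thus
$$\Sigma_H\ge15W\left([\xi+2\theta]_++[-\xi]_+\right)\ge15W\max\{|\xi|,2\theta\}.$$
For $i\in I$,
$$|\gamma_i|=w_i|\xi-(q_i-\bar q)|\ge w_s|q_s-\bar q|-W|\xi|,$$
so $15w_s|q_s-\bar q|\le\Sigma_I+\Sigma_H$. Finally, $\gamma_s=w_s(\xi-2\theta)-w_s(q_s-\bar q)$ and $w_s\le W$. Hence
$$15|\gamma_s|\le2\Sigma_H+(\Sigma_I+\Sigma_H)\le3(\Sigma_H+\Sigma_I).\qquad■$$

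*The data.* Fix integers $m,K\ge1$ and a PWLS method that makes $T=Km$ queries. Set
$$\ell=8m+9,\qquad E=e^{\ell/2}-1\ge80\cdot46^m,$$
$$V_n=4\ell\,46^m\,2^{T-n}\quad(0\le n\le T),\qquad Q=V_0^2,\qquad\rho_n=V_n/Q.$$
Then $\rho_n\le1$ and $\sum_{n=1}^TQ\rho_n^2\le1$.

We take $r=0$ and $R=0$. The rays consist of two special rays, numbered 1 and 2, and $K$ disjoint pools. Pool $k$ has $46^m+(k-1)mQ$ rays. The data are as follows, where a constant has been dropped from each $h_i$.

| Ray | $y_i$ | $b_i$ | $h_i(l)$ |
|---|---|---|---|
| 1 | $Y_1$ | $eY_1$ | $Y_1\psi(1-l)$ |
| 2 | $Y_2=\lceil4^KE\ell\rceil$ | $Y_2$ | $Y_2\psi(-l)$ |
| in pool $k$ | $4^{K-k}$ | $4^{K-k}e^\ell$ | $4^{K-k}\psi(\ell-l)$ |

All these terms are convex and nonnegative.

The pixels are numbered $0,\dots,T+2$, and $a_j$ denotes column $j$ of $A$. The column $a_0$ equals 1 on ray 1, equals 2 on ray 2, and equals $\ell$ on the pools. The starting image $\mu^0$ is the unit vector at pixel 0. Thus
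$$\Phi(\mu^0)-\Phi^*\le\Phi(\mu^0)=Y_2\psi(-2)\le2\cdot4^KE\ell. \tag{27}$$
Put $M=Y_2+5\ell\sum_{i\ge3}b_i$, so that $M\ge10$. Choose the integer $Y_1$ so large that
$$Y_1\psi(1-S)\le Y_2\psi(-2)\quad\Longrightarrow\quad|S-1|\le1/M. \tag{28}$$
All of these data are fixed before the method starts.

*The replies.* Along with the columns $a_1,\dots,a_T$, we build a final column $z$. A ray is *closed* once $z_i$ has been fixed, and *open* until then. Initially only the special rays are closed, with $z_1=z_2=1$.

Query $n$ belongs to phase $k=\lceil n/m\rceil$. Given its weights $w$ and target $q$, we do the following.

1. Split the open rays of pool $k$ into groups of 46 and apply Lemma 3 to each group. Define $a_{in}=\ell x_i$ on these rays, $a_{in}=\ell$ on the open rays of later pools, and $a_{in}=z_i$ on closed rays.
2. Minimize (20) over images supported on pixels $0,\dots,n$. A minimizer $v^n$ exists because a finitely generated cone is closed. Return $v^n$ and $Av^n$, and put $\gamma_i=w_i([Av^n]_i-q_i)$.
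3. In pool $k$, close every open ray except the survivors, with $z_i=a_{in}+\ell\operatorname{sgn}\gamma_i$.
4. In each later pool, close $Q$ open rays with the largest $|\gamma_i|$, with $z_i=\ell+\rho_n\operatorname{sgn}\gamma_i$.
5. If $n=km$, close the one remaining ray $s_k$ of pool $k$, with $z_{s_k}=\ell/2$.

By Step 4, pool $k$ has exactly $46^m$ open rays when its phase begins. Each query of the phase divides this number by 46. The procedure is therefore well defined, and all rays are closed at the end.

Let $\mu$ be the output of the method. Of the pixels $T+1$ and $T+2$, let $*$ be one at which $\mu$ is smaller. Give it the column $z$, and give the other pixel the column $a_0$. This completes $A$. Its entries lie in $[0,5\ell]$, and its first row consists of ones.

*Lemma 4:* Every reply $v^n$ minimizes (20) for the completed matrix.

*Proof:* Let $\gamma$ be the vector from query $n$. The optimality conditions in Step 2 give $\langle\gamma,a_j\rangle\ge0$ for $j\le n$, with equality where $v_j^n>0$. It remains to prove the same inequality for the later columns. The copy of $a_0$ is already covered. It suffices to show that
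$$\langle\gamma,a-a_n\rangle\ge0\quad\text{for }a\in\{a_{n+1},\dots,a_T,z\}.$$
Rays closed before query $n$ contribute zero. There are two other cases.

- *A group in the current pool.* Each of $a_0,\dots,a_{n-1}$ is constant on the group: it equals $\ell$ if it precedes the phase, and $0$ otherwise. Hence $[Av^n]_i=\alpha+\theta x_i$ on the group, with $\theta=\ell v_n^n\ge0$. Each nonsurvivor contributes $\ell|\gamma_i|$, and the survivor contributes at least $-5\ell|\gamma_s|$. The total is nonnegative by Lemma 3.

- *A later pool.* Let $\Gamma$ be the smallest $|\gamma_i|$ among the $Q$ rays just closed. These rays contribute at least $Q\rho_n\Gamma=V_n\Gamma$. On the rays left open, $|\gamma_i|\le\Gamma$ and $a_{in}=\ell$. On those later closed by Step 4 of query $n'$, the entry of $a$ differs from $\ell$ by at most $\rho_{n'}$. On the other $46^m$, it differs by at most $4\ell$. These differences sum to at most
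$$\sum_{n'=n+1}^TV_{n'}+4\ell\,46^m=V_n.$$
So the rays left open contribute at least $-V_n\Gamma$, and the total is nonnegative. ■

*Lemma 5:* Put $g_i=\dot h_i(z_i)$. Then $|\langle g,z\rangle|\le M$, and
$$\langle g,a_j-z\rangle\ge E\ell/4\quad\text{for every }j\ne*. \tag{29}$$

*Proof:* We have $g_1=0$, $g_2=(1-e^{-1})Y_2$, and $|g_i|\le b_i$ on the pools. This gives the first claim.

Fix $j\le T$ and a pool $k$, and write $y=4^{K-k}$. In this pool $g_i=y(1-e^{\ell-z_i})$. Its rays are of three kinds.

- At most $46^m-1$ rays were closed by Step 3. They have $z_i\ge\ell$, so $|g_i|\le y$, and $|a_{ij}-z_i|\le5\ell$.
- A ray closed by Step 4 of query $n$ has $|g_i|\le2y\rho_n$ and $|a_{ij}-z_i|\le\rho_n$.
- The ray $s_k$ has $g_i=-yE$ and $z_i=\ell/2$. Its entry $a_{ij}$ is $\ell$ if $j$ precedes phase $k$, and $0$ if $j$ belongs to phase $k$.

The first two kinds together contribute at most
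$$5\ell(46^m-1)y+2y\le5\ell\,46^my\le yE\ell/16$$
in absolute value. Hence the contribution of pool $k$ to (29) is at least $-\frac9{16}yE\ell$ if $j$ precedes phase $k$, and at least $\frac7{16}yE\ell$ if $j$ belongs to it. It is zero if $j$ follows phase $k$, because $a_j$ then equals $z$ on the pool.

If $j\ge1$ belongs to phase $k$, the special rays contribute zero. Since $\sum_{k'>k}4^{K-k'}\le4^{K-k}/3$,
$$\langle g,a_j-z\rangle\ge\left(\tfrac7{16}-\tfrac3{16}\right)4^{K-k}E\ell\ge E\ell/4.$$
For $a_0$ and its copy, ray 2 contributes at least $\frac12 4^KE\ell$, and the pools contribute at least $-\frac3{16}4^KE\ell$. So (29) holds for these columns too. ■

*Theorem 4:* Let $L\ge100$ and $T\ge1$. For every PWLS method making $T$ queries, there are a problem (2) with $r=0$ and $R=0$, a starting image, and valid replies to the queries, such that:

- minimizers exist, and both they and the starting image have all line integrals at most $L$;
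- the output satisfies (21).

*Proof:* Put $m=\lfloor L/100\rfloor$ and $K=\lceil T/m\rceil$. Append queries whose replies are ignored until there are $Km$ in all, and apply the construction. The replies are valid by Lemma 4.

For any image, the line integral on ray 1 is the sum $S$ of its pixels. By (28), every image with objective at most $\Phi(\mu^0)$ has $|S-1|\le1/M\le1/10$. This level set is compact, so minimizers exist. Its images have line integrals at most $5.5\,\ell\le93.5\,m\le L$.

Let $\mu$ be any image in this level set with $\mu_*\le S/2$. The unit vector $e_*$ at pixel $*$ has projection $z$. Convexity and Lemma 5 give
$$\begin{aligned}\Phi(\mu)-\Phi^*\ge\Phi(\mu)-\Phi(e_*)&\ge\langle g,A\mu-z\rangle\\&=\sum_{j\ne*}\mu_j\langle g,a_j-z\rangle+(S-1)\langle g,z\rangle\\&\ge\frac9{20}\cdot\frac{E\ell}4-1\ \ge\ \frac{E\ell}{16}.\end{aligned}$$
This applies to $\mu^0$, so the initial gap is positive.

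By the choice of $*$, it also applies to the output if the output lies in the level set. In that case (27) shows that the relative gap is at least $4^{-K}/32$. Otherwise the relative gap exceeds one. Finally, $K\le T/m+1$ and $m\ge L/200$, so
$$\frac{4^{-K}}{32}\ge\frac{4^{-200T/L}}{128}\ge\frac{e^{-280T/L}}{128}.\qquad■$$

*Corollary 1:* The bounds (22) hold for $L\ge100$ and $0<\epsilon\le10^{-3}$.

*Proof:* The lower bound follows from Theorem 4. The algorithm of Table I with exact solves is a PWLS method. By Theorem 2(b) and Lemma 2, its relative gap after $T$ queries is at most $e^{-2T/(L+2)}$. ■
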